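# A sharp bound on the gain from time-dependent feeding in the boundary control of a catalyst model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare constant and optimal controls in the one-dimensional catalysis problem of Barthel, John and Tröltzsch, with nonnegative data and constant control bounds. Let $k_1,k_2$ be the diffusion coefficients, $T$ the final time and $\gamma$ the reaction rate. For Robin boundary conditions, the best constant controls cost at most $(k_1+k_2)^2/(4k_1k_2)$ times the optimal value, plus a remainder. The remainder is bounded independently of $T$ and $\gamma$ if the coefficients permit exact neutralization in a steady state. For general coefficients and $\gamma\ge1$, it is $O(1+T\gamma^{-1/3})$. The factor is best possible for every pair $k_1,k_2$. For $k_1>k_2$, it is also approached by strict local minima that satisfy the second-order sufficient conditions. Under a Stefan–Boltzmann boundary condition, no factor depending only on $k_1,k_2$ exists.

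## 1 Introduction

This paper deals with a boundary control problem for two reacting substances that was studied by Barthel, John and Tröltzsch [3], following Griesse and Volkwein [7]. Two points of [3] motivate it. First, in a numerical example with equal diffusion coefficients, controls of constant height on each feeding interval came within 4% of the optimal value. Second, the sufficient optimality conditions are local, and non-global minima are mentioned as a possibility. We ask how much can be lost by using constant controls, and whether a local minimum can lose as much.

In the model, a harmful substance of concentration $v$ enters a catalyst $\Omega=(0,l)$ with feed $d$. It is to be neutralized by a substance of concentration $u$ with feed $c$, and the desired ratio is $u/v=k$. With $Q=\Omega\times(0,T)$, the problem reads

$$(P)\qquad \min J(c,d):=\frac12\iint_Q(u-kv)^2\,dx\,dt+\frac{\lambda_1}{2}\int_0^Tc^2\,dt+\frac{\lambda_2}{2}\int_0^Td^2\,dt$$

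subject to

$$(E)\quad\begin{cases}u_t-k_1u_{xx}+\alpha_1u=-\gamma uv&\text{in }Q,\\ v_t-k_2v_{xx}+\alpha_2v=-\gamma uv&\text{in }Q,\\ b(u(0,t))-k_1u_x(0,t)=c(t),\quad u_x(l,t)=0&\text{in }(0,T),\\ v(0,t)-k_2v_x(0,t)=d(t),\quad v_x(l,t)=0&\text{in }(0,T),\\ u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0&\text{in }\Omega\end{cases}$$

and

$$c_a\le c(t)\le c_b,\qquad d_a\le d(t)\le d_b\qquad\text{a.e. in }(0,T).$$

The constants $k,k_i,\lambda_i,\gamma$ are positive. The $\alpha_i$ and the four control bounds are nonnegative constants, and $u_0,v_0\in L^\infty(\Omega)$ are nonnegative. The choice $d_a=d_b$ describes a prescribed harmful feed. For $b(u)=u$, this is problem (P1) of [3]. The two reaction rates $\gamma_1,\gamma_2>0$ used there become equal when $v$ and $d$ are multiplied by $\gamma_1/\gamma_2$.

Let $J_{\rm opt}$ be the infimum of $J$ over all admissible controls, and let $J_{\rm const}$ be its infimum over the constant ones. For $b(u)=u$, we prove the lower bound

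$$J_{\rm opt}\ \ge\ \frac{J_{\rm const}-R}{K_*},\qquad K_*:=\frac{(k_1+k_2)^2}{4k_1k_2}.\tag{1}$$

Under Assumption (A2) below, $R$ is independent of $T$ and $\gamma$. Without it, $R=O(1+T\gamma^{-1/3})$ for $\gamma\ge1$, and we do not know whether the second term is needed.

The factor $K_*$ cannot be lowered. It is approached in long catalysts with fast reaction, when the more slowly diffusing substance is fed constantly and the other one is pulsed between two levels. Both substances are fed at the same time in these examples, and $k_1\ne k_2$. They therefore do not contradict the computation in [3], but they show how much constant controls can lose for other data.

It has long been known that periodic operation can improve a reactor. We refer to Bailey and Horn [1], to [2] for the role of mass transfer, and to the survey [14]. Our examples rest on the effect described by Philip [11] for scalar nonlinear diffusion: the time average of the Kirchhoff potential, rather than that of the concentration, is harmonic. For semilinear heat equations, steady controls are asymptotically optimal if the target is small or the control acts everywhere, see Pighin [13] and the survey [15]. The bound (1) requires no smallness of the feeds. Second-order conditions for related systems were recently obtained in [4], and they are again local. The closest quantitative result that we know is due to Mannattil and Mahadevan [9]. They bound the gain over constant currents by $4/\pi$ for a single linear diffusion equation with a state constraint. We are not aware of an earlier sharp bound of this kind for a nonlinear reaction-diffusion system.

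Our tools are the $L^1$ estimates familiar from fast reaction limits [5], [6], the expectiles of Newey and Powell [10], and the inequality of Kantorovich [8]. The new observation is that any pair of feeds can be replaced by constants that lie between their expectiles, without an essential increase of the first term of $J$.

Section 2 treats the state equation. Section 3 contains the lower bounds, their sharpness and the local minima for $b(u)=u$. Nonlinear boundary conditions are discussed in Section 4. The first of the following assumptions is always in force. The second is used only where stated.

Assumption (**A1**): The function $b:[0,\infty)\to[0,\infty)$ is locally Lipschitz, strictly increasing and onto.

Assumption (**A2**): We have $\alpha_1/k_1=\alpha_2/k_2$ and $k=k_2/k_1$.

Assumption (A2) says that exact neutralization is possible in a steady state, see Remark 2.4. The coefficients in Examples 1 and 2 of [3] satisfy it.

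## 2 The state equation

### 2.1 Well-posedness and a contraction estimate

Fix $B>0$ with $u_0,v_0,d_b\le B$ and $c_b\le b(B)$. For admissible controls, $(E)$ has a unique bounded weak solution in $W(0,T)^2$, where $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. It satisfies

$$0\le u,v\le B.$$

Indeed, replace $u,v$ in the nonlinear terms by their projections onto $[0,B]$. The resulting system has Lipschitz nonlinearities. Testing with $u^-$, $v^-$, $(u-B)^+$ and $(v-B)^+$ shows that the projections are inactive. Compare [3, Section 3.1].

We write $\langle f\rangle=T^{-1}\int_0^Tf\,dt$. The letter $M$ denotes constants that may depend on $l,k,k_i,\alpha_i,b,B$. Unless stated otherwise, they do not depend on $T,\gamma,\lambda_i$, the controls or the initial values.

Put

$$w=u-v,\qquad z=k_1u-k_2v.$$

Subtracting the two equations gives, for $\varphi\in H^1(\Omega)$,

$$\frac{d}{dt}\int_\Omega w\varphi\,dx+\int_\Omega\big(z_x\varphi'+(\alpha_1u-\alpha_2v)\varphi\big)dx=\big(c-d-b(u(0,t))+v(0,t)\big)\varphi(0).\tag{2}$$

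Integrating the equation for $v$ gives

$$\gamma\Big\langle\int_\Omega uv\,dx\Big\rangle\le d_b+\frac{Bl}{T}.\tag{3}$$

**Lemma 2.1.** *Let $(u,v)$ and $(\tilde u,\tilde v)$ be bounded nonnegative solutions with controls $(c,d)$ and $(\tilde c,\tilde d)$ and possibly different initial values. Set*

$$y_1=(u-\tilde u)^+,\qquad y_2=(\tilde v-v)^+,\qquad Y=k_1y_1+k_2y_2,$$

$$a(t)=\big(b(u(0,t))-b(\tilde u(0,t))\big)^++y_2(0,t),\qquad g=(c-\tilde c)^++(\tilde d-d)^+.$$

*If $\varphi\in C^2[0,l]$, $\varphi\ge0$ and $\varphi'(l)=0$, then for $0\le\tau\le T$*

$$\begin{aligned}&\Big[\int_\Omega\varphi(y_1+y_2)\,dx\Big]_0^\tau+\int_0^\tau\!\!\int_\Omega\big(\varphi(\alpha_1y_1+\alpha_2y_2)-\varphi''Y\big)\,dx\,dt\\&\qquad+\int_0^\tau\big(\varphi(0)a-\varphi'(0)Y(0,t)\big)\,dt\ \le\ \varphi(0)\int_0^\tau g\,dt.\end{aligned}\tag{4}$$

*Proof.* Let $S_\eta(s)=\min\{s^+/\eta,1\}$. Test the equation for $u-\tilde u$ with $\varphi S_\eta(u-\tilde u)$ and the equation for $\tilde v-v$ with $\varphi S_\eta(\tilde v-v)$. Add the results, drop the nonnegative terms containing $S_\eta'$, and let $\eta\downarrow0$. The remaining diffusion term is

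$$\int_\Omega Y_x\varphi'\,dx=-Y(0,t)\varphi'(0)-\int_\Omega Y\varphi''\,dx.$$

On the right-hand side, the reaction contributes the integral of

$$-\gamma\varphi\,(uv-\tilde u\tilde v)\big(\mathbf 1_{\{u>\tilde u\}}-\mathbf 1_{\{\tilde v>v\}}\big).$$

If the last factor is $1$, then $u>\tilde u$ and $v\ge\tilde v$. If it is $-1$, then $u\le\tilde u$ and $v<\tilde v$. In both cases the expression is nonpositive. □

With $\varphi=1$, we obtain for solutions with values in $[0,B]$

$$\langle a\rangle\le\langle g\rangle+\frac{2Bl}{T}.\tag{5}$$

We also obtain a comparison principle: if $g=0$, then the inequalities $u\le\tilde u$, $v\ge\tilde v$ are preserved in time.

### 2.2 Constant controls

**Lemma 2.2.** *For constants $C,D\ge0$, there is a unique nonnegative steady state $(U,V)$ of $(E)$. Both components are convex and nonincreasing, with $b(U)\le C$ and $V\le D$. The values $U(0),V(0)$ depend continuously on $(C,D)$. If $L>0$ is an upper bound for $C$ and $D$, then $s=\min\{U(0),V(0)\}$ satisfies*

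$$\gamma s^2\min\Big\{l,\frac{k_0s}{2L}\Big\}\le4L,\qquad k_0:=\min\{k_1,k_2\}.\tag{6}$$

*Proof.* Given a continuous $\tilde V$ with $0\le\tilde V\le D$, solve the monotone problem for $U$ with $\tilde V$ in place of $V$. Then solve the linear problem for $V$. This map is continuous and compact, and $0\le V\le D$. Schauder's theorem yields a steady state.

Applying (4) with $\varphi=1$ to two steady states, in both orders, gives

$$|b(U(0))-b(\tilde U(0))|+|V(0)-\tilde V(0)|\le|C-\tilde C|+|D-\tilde D|.$$

This proves continuity. It also shows that the Cauchy data at $x=0$ are determined by $(C,D)$, which proves uniqueness.

The equations give $U'',V''\ge0$. Together with the boundary conditions, this yields the monotonicity, the upper bounds and $|U'|,|V'|\le L/k_0$. Hence $U,V\ge s/2$ for $x\le\min\{l,k_0s/(2L)\}$. Now (6) follows from $\gamma\int_\Omega UV\,dx\le D$. □

Let $J_0(c,d)$ denote the first term of $J(c,d)$, and define

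$$j_0(C,D)=\frac12\int_\Omega(U-kV)^2dx,\qquad j(C,D)=j_0(C,D)+\frac{\lambda_1}{2}C^2+\frac{\lambda_2}{2}D^2.$$

The infimum of $j$ over the admissible constants is denoted by $j_{\min}$.

**Lemma 2.3.** *We have $J_0(C,D)/T\to j_0(C,D)$ as $T\to\infty$, uniformly in $\gamma$, in the admissible constants and in the initial values in $[0,B]$. If $b^{-1}$ is Lipschitz on $[0,b(B)]$, then*

$$|J_0(C,D)-Tj_0(C,D)|\le M.\tag{7}$$

*Proof.* Compare the state with $(U,V)$ in both orders. By (5),

$$\int_0^T\big(|b(u)-b(U)|+|v-V|\big)(0,t)\,dt\le4Bl.$$

By (4) with $\varphi=x(2l-x)/2$,

$$\iint_Q\big(k_1|u-U|+k_2|v-V|\big)dx\,dt\le M+l\int_0^T\big(k_1|u-U|+k_2|v-V|\big)(0,t)\,dt.$$

Since the states are bounded, this proves (7). For general $b$ and any $\eta>0$, there is $L_\eta$ with $|s-s'|\le\eta+L_\eta|b(s)-b(s')|$ on $[0,B]$. This gives the first assertion. □

**Remark 2.4.** Let $D>0$. If $U=kV$ in $\Omega$, then $V$ is nonconstant, and a comparison of the two expressions for $V''$ gives (A2). Conversely, assume (A2) and put $\beta=\alpha_1/k_1$. Then

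$$k_1(U-kV)=m(C,D)\,H,\qquad m(C,D):=k_1U(0)-k_2V(0),\qquad H(x):=\frac{\cosh(\sqrt\beta\,(l-x))}{\cosh(\sqrt\beta\,l)}.\tag{8}$$

The continuous function $m(\cdot,D)$ is negative at $C=0$ and positive for large $C$. Thus some $C>0$ gives $U=kV$.

### 2.3 Pulsed controls

All our examples are based on the following construction.

**Theorem 2.5.** *Let $k,k_1,k_2>0$ be arbitrary. Let $\alpha_1=\alpha_2=0$, $d_a=d_b=d>0$, $c_a=0$, $c_b=2d$, $\lambda_2=1$ and $B=\max\{d,b^{-1}(2d)\}$. Suppose that $0\le c_1<d<c_2\le2d$ and $\theta\in(0,1)$ satisfy*

$$\theta\,k_1\,b^{-1}(c_2-d)=(1-\theta)\,k_2\,(d-c_1).\tag{9}$$

*For every $\varepsilon>0$, there are $l>0$, $\lambda_1\in(0,\varepsilon l]$, $\gamma_0$ and $T_0$ such that*

$$J_{\rm opt}\le\frac{\lambda_1T}{2}\big(\theta c_2^2+(1-\theta)c_1^2+\varepsilon\big),\qquad\min\{J_{\rm const},Tj_{\min}\}\ge\frac{\lambda_1T}{2}(d^2-\varepsilon)$$

*for all $\gamma\ge\gamma_0$, all $T\ge T_0$ and all initial values in $[0,B]$.*

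*Proof.* For $n\in\mathbb N$, let $l=n^2$, $\gamma\ge n$ and $T\ge n^5$. Let $\chi$ be the $n$-periodic function that equals $1$ on $[0,\theta n)$ and $0$ on $[\theta n,n)$. We use the control $c=c_2\chi+c_1(1-\chi)$. In this proof, $O$ and $o$ refer to $n\to\infty$ and are uniform in $\gamma$, $T$ and the initial values. We first show that

$$\Big\langle\int_\Omega(u^2+v^2)\,dx\Big\rangle=o(l).\tag{10}$$

An incomplete last period contributes $O(nl/T)=o(l)$. For the proof of (10), we may therefore assume that $T$ is a multiple of $n$.

(i) *Boundary values.* Fix a smooth $\psi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Insert $\varphi(x)=\psi(x/\sqrt n)$ in (2) and integrate by parts in $x$. For every time interval $I$ of length at most $n$, we obtain

$$\int_I\big(c-d-b(u(0,t))+v(0,t)\big)\,dt=O(\sqrt n).$$

In the rest of this step, $u$ and $v$ are evaluated at $x=0$. Summation over the periods gives

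$$\big\langle\chi\,(c_2-d-b(u)+v)\big\rangle=o(1),\qquad\big\langle(1-\chi)(d-c_1-v+b(u))\big\rangle=o(1).\tag{11}$$

The steady state for $(C,d)$ satisfies $b(U(0))-V(0)=C-d$. By (6), it also satisfies $\min\{U(0),V(0)\}=o(1)$. Hence $b(U(0))=c_2-d+o(1)$ for $C=c_2$, and $V(0)=d-c_1+o(1)$ for $C=c_1$. Since $c_1\le c\le c_2$, comparison with these two states by (5) yields

$$\big\langle(b(u)-(c_2-d))^+\big\rangle=o(1),\qquad\big\langle(v-(d-c_1))^+\big\rangle=o(1).$$

Together with (11) and $b(u),v\ge0$, this implies

$$\big\langle\chi\,(|c_2-d-b(u)|+v)\big\rangle+\big\langle(1-\chi)(|d-c_1-v|+b(u))\big\rangle=o(1).$$

As $b^{-1}$ is uniformly continuous on $[0,b(B)]$, we conclude that

$$\big\langle|z(0,\cdot)-\zeta|\big\rangle=o(1),\qquad\zeta:=k_1b^{-1}(c_2-d)\,\chi-k_2(d-c_1)(1-\chi).\tag{12}$$

By (9), $\zeta$ has mean zero over each period.

(ii) *Interior estimate.* We use the $H^{-1}$ estimate that is familiar from systems with mass control [12]. Put $W(x,t)=\int_x^lw(\xi,t)\,d\xi$ and $\mu(t)=W(0,t)$. Then $|\mu|\le Bl$, and (2) gives $\mu'=O(1)$ and $W_t=-z_x$. Consequently,

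$$\frac12\frac{d}{dt}\int_\Omega W^2dx+\int_\Omega wz\,dx=\mu(t)\,z(0,t).$$

The oscillation of $\mu$ over one period is $O(n)$, so $\langle\mu\zeta\rangle=O(n)$. With (12), we find

$$\Big\langle\int_\Omega wz\,dx\Big\rangle\le O(n)+o(l)+O(l^3/T)=o(l).$$

Since $wz=k_1u^2+k_2v^2-(k_1+k_2)uv$, (10) follows from (3).

(iii) *Comparison of the costs.* By (10), $J_0(c,d)\le\eta_nlT$ for a sequence $\eta_n\to0$. Choose $\lambda_1=(\sqrt{\eta_n}+1/n)\,l$. Then $\lambda_1=o(l)$, $\lambda_1\to\infty$ and

$$J(c,d)=\frac{\lambda_1T}{2}\big(\theta c_2^2+(1-\theta)c_1^2+o(1)\big).$$

Now fix $\delta\in(0,d)$ and consider a constant $C\le d-\delta$. Then $V(0)\ge\delta$, so $U(0)=o(1)$ by (6). Since $k_1U-k_2V$ is constant in $x$, we have $V\ge\delta/2$ in $\Omega$ for large $n$. Therefore

$$2j_0(C,d)\ge\frac{k^2\delta^2l}{4}-\frac{2kd}{\gamma}\ge\lambda_1d^2$$

for large $n$. For $C>d-\delta$, we have $2j(C,d)\ge\lambda_1(d-\delta)^2$. As $\delta$ is arbitrary, $2j_{\min}\ge\lambda_1(d^2-o(1))$. It remains to fix a large $n$ and then to choose $T_0\ge n^5$ according to Lemma 2.3. □

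## 3 The case of linear boundary conditions

Throughout this section, $b(u)=u$.

### 3.1 Lower bounds for the optimal value

**Definition 3.1** ([10]). *For $f\in L^\infty(0,T)$ and $\rho>0$, the expectile $e_\rho(f)$ is the unique number $e$ with*

$$\rho\,\langle(f-e)^+\rangle=\langle(e-f)^+\rangle.$$

The difference of the two sides is continuous and strictly decreasing in $e$. Thus $e_\rho(f)$ is well defined and lies between the essential bounds of $f$. It is nondecreasing in $\rho$, and $e_1(f)=\langle f\rangle$. We put

$$K(\rho)=\frac{(1+\rho)^2}{4\rho}\quad\text{for }\rho\ge1,\qquad K(\rho)=1\quad\text{for }0<\rho\le1.$$

The next lemma is a form of the Kantorovich inequality [8].

**Lemma 3.2.** *If $f\ge0$, then $e_\rho(f)^2\le K(\rho)\langle f^2\rangle$.*

*Proof.* For $\rho\le1$, use $0\le e_\rho(f)\le\langle f\rangle$. For $\rho>1$, let $\omega=\rho$ where $f>e_\rho(f)$, and $\omega=1$ elsewhere. Then $e_\rho(f)=\langle\omega f\rangle/\langle\omega\rangle$ and

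$$\langle\omega^2\rangle=(1+\rho)\langle\omega\rangle-\rho\le K(\rho)\langle\omega\rangle^2.$$

The Cauchy–Schwarz inequality completes the proof. □

**Theorem 3.3.** *Assume (A2). For every admissible pair $(c,d)$, there are admissible constants $C,D$ with*

$$J_0(C,D)\le J_0(c,d)+M,\qquad C^2\le K_*\langle c^2\rangle,\qquad D^2\le K_*\langle d^2\rangle.$$

*In particular, $J_{\rm const}\le K_*J_{\rm opt}+M$ for all $T,\gamma,\lambda_1,\lambda_2>0$.*

*Proof.* Let $\sigma_-$ and $\sigma_+$ be the smaller and the larger of the numbers $1/k_1$, $1/k_2$. Put $\rho=\sigma_+/\sigma_-$, so that $K(\rho)=K_*$. By $O(1/T)$ we denote terms bounded in modulus by $M/T$.

By (2), the average $\bar z=\langle z\rangle$ solves

$$-\bar z''+\beta\bar z=\frac{w(\cdot,0)-w(\cdot,T)}{T},\qquad\bar z'(l)=0.$$

With $\bar m=\bar z(0)$ and $H$ from (8), it follows that

$$\bar z=\bar mH+O(1/T)\quad\text{uniformly in }\Omega.\tag{13}$$

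Let $(U,V)$ be the steady state for admissible constants $(C,D)$, and write $m=m(C,D)$. Apply Lemma 2.1 with $(\tilde u,\tilde v)=(U,V)$, and denote the time averages of $a$, $Y(0,\cdot)$, $g$ by $a_+$, $Y_+$, $g_+$. Let $a_-$, $Y_-$, $g_-$ be the same averages with the two solutions interchanged. In particular,

$$g_+=\langle(c-C)^++(D-d)^+\rangle,\qquad g_-=\langle(C-c)^++(d-D)^+\rangle.\tag{14}$$

The definitions and (5) give

$$Y_+-Y_-=\bar m-m,\qquad\sigma_-Y_\pm\le a_\pm\le\sigma_+Y_\pm,\qquad a_\pm\le g_\pm+O(1/T).\tag{15}$$

Put $\kappa=\beta\int_\Omega H\,dx\ge0$. We use (2) with $\varphi=1$ for both solutions and obtain from (8) and (13)

$$a_+-a_-+\kappa(\bar m-m)=g_+-g_-+O(1/T).$$

By (15), $\sigma_+(\bar m-m)\le\rho a_+-a_-$. Therefore

$$(\sigma_++\kappa)(\bar m-m)\le(\rho-1)a_++g_+-g_-+O(1/T)\le\rho g_+-g_-+O(1/T).\tag{16}$$

Interchanging the two solutions gives

$$(\sigma_++\kappa)(m-\bar m)\le\rho g_--g_++O(1/T).\tag{17}$$

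The term $\rho g_+-g_-$ vanishes at $(C,D)=(e_\rho(c),e_{1/\rho}(d))$. The term $\rho g_--g_+$ vanishes at $(C,D)=(e_{1/\rho}(c),e_\rho(d))$. Both points are admissible. By (16), (17) and the continuity of $m$, the segment between them contains a point $(C,D)$ with $m(C,D)=\bar m+O(1/T)$.

At this point, $0\le C\le e_\rho(c)$ and $0\le D\le e_\rho(d)$, so Lemma 3.2 gives the bounds for $C^2$ and $D^2$. Moreover, (8), (13) and Jensen's inequality yield

$$j_0(C,D)=\frac{m(C,D)^2}{2k_1^2}\int_\Omega H^2dx\le\frac1{2k_1^2}\int_\Omega\bar z^2dx+O(1/T)\le\frac{J_0(c,d)}{T}+O(1/T).$$

The assertion now follows from (7). □

Without (A2), the average of $z$ need not solve a closed equation or control the cost. For fast reactions, a pair of test functions takes its place.

**Theorem 3.4.** *Let $k>0$ and $\alpha_1,\alpha_2\ge0$ be arbitrary, and let $\gamma\ge1$. For every admissible pair $(c,d)$, there are admissible constants $C,D$ with*

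$$J_0(C,D)\le J_0(c,d)+M(1+T\gamma^{-1/3}),\qquad C^2\le K\Big(\frac{k_1}{k_2}\Big)\langle c^2\rangle,\qquad D^2\le K\Big(\frac{k_2}{k_1}\Big)\langle d^2\rangle.$$

*In particular, $J_{\rm const}\le K_*J_{\rm opt}+M(1+T\gamma^{-1/3})$. If $d_a=d_b$ and $k_1\le k_2$, then $K_*$ can be replaced by $1$.*

*Proof.* Put $\eta=1/T+\gamma^{-1/3}$. The constants in the $O$-terms are of the same kind as $M$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. Let $H_i$ solve

$$-k_iH_i''+\alpha_iH_i=0,\qquad H_i(0)-k_iH_i'(0)=1,\qquad H_i'(l)=0.$$

It is positive and nonincreasing. The Green function $\Gamma_i(x,\xi)$ of the corresponding homogeneous boundary value problem is Lipschitz, and $\Gamma_i(x,0)=H_i(x)$.

(i) *Steady states.* Let $r=\gamma UV$ and $r_0=\int_\Omega r\,dx\le\min\{C,D\}$. From $r\le k_1U''$, we get $\int_\Omega xr\,dx\le k_1U(0)$. In the same way, $\int_\Omega xr\,dx\le k_2V(0)$. By (6), this integral is $O(\gamma^{-1/3})$. Hence, uniformly in $\Omega$,

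$$U=CH_1-\int_\Omega\Gamma_1(\cdot,\xi)r(\xi)\,d\xi=(C-r_0)H_1+O(\gamma^{-1/3}),$$

and likewise $V=(D-r_0)H_2+O(\gamma^{-1/3})$. Evaluating at $x=0$ and using (6) again, we find $r_0=\min\{C,D\}+O(\gamma^{-1/3})$. Thus

$$U=(C-D)^+H_1+O(\gamma^{-1/3}),\qquad V=(D-C)^+H_2+O(\gamma^{-1/3}).\tag{18}$$

(ii) *Choice of the constants.* Write $\bar u=\langle u\rangle$, $\bar v=\langle v\rangle$ and $\bar r=\gamma\langle uv\rangle$. By (3) and Jensen's inequality,

$$2J_0(c,d)/T\ge\|\bar u\|^2+k^2\|\bar v\|^2-O(\eta).\tag{19}$$

Let $\rho_1=\max\{1,k_1/k_2\}$, $\rho_2=\max\{1,k_2/k_1\}$ and

$$I_c=[e_{1/\rho_2}(c),\,e_{\rho_1}(c)],\qquad I_d=[e_{1/\rho_1}(d),\,e_{\rho_2}(d)].$$

By Lemma 3.2 and (7), it suffices to find $(C,D)\in I_c\times I_d$ with $j_0(C,D)\le J_0(c,d)/T+O(\eta)$.

If the two intervals meet, take $C=D$ in their intersection and use (18). Suppose next that $I_c$ lies to the left of $I_d$. Take $C=e_{\rho_1}(c)$ and $D=e_{1/\rho_1}(d)$. Then $C<D$, and $\rho_1g_+=g_-$ in the notation (14).

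(iii) *The test functions.* Let $\varphi_2$ solve

$$-k_2\varphi_2''+\alpha_2\varphi_2=H_2,\qquad\varphi_2(0)=k_2\varphi_2'(0),\qquad\varphi_2'(l)=0.$$

Then $\varphi_2(0)=\|H_2\|^2>0$. Its derivative satisfies $-k_2(\varphi_2')''+\alpha_2\varphi_2'=H_2'\le0$. By the maximum principle, $\varphi_2'\le\varphi_2'(0)$, and hence

$$\varphi_2(x)\le\varphi_1(x):=\|H_2\|^2(1+x/k_2).$$

Test the equation for $v$ with $\varphi_2$ and the equation for $u$ with $\varphi_1$. In the second relation, drop the nonnegative terms containing $\bar u(l)$ and $\alpha_1$. This gives

$$\int_\Omega\bar vH_2\,dx+\int_\Omega\bar r\varphi_2\,dx=\|H_2\|^2\langle d\rangle+O(1/T),$$

$$\int_\Omega\bar r\varphi_1\,dx\le\|H_2\|^2\Big(\langle c\rangle+\Big(\frac{k_1}{k_2}-1\Big)\bar u(0)\Big)+O(1/T).$$

By (5) and (18), $0\le\bar u(0)\le g_++O(\eta)$. Moreover, $\langle d-c\rangle=D-C-g_++g_-$. Since $\bar r\ge0$ and $\varphi_2\le\varphi_1$, we obtain

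$$\int_\Omega\bar vH_2\,dx\ge\|H_2\|^2(D-C-\rho_1g_++g_-)-O(\eta)=\|H_2\|^2(D-C)-O(\eta).$$

It follows that

$$\|\bar v\|^2\ge2(D-C)\int_\Omega\bar vH_2\,dx-(D-C)^2\|H_2\|^2\ge(D-C)^2\|H_2\|^2-O(\eta).$$

Together with (18) and (19), this is the required estimate.

If $I_d$ lies to the left of $I_c$, interchange the two substances. The same argument gives $\|\bar u\|^2\ge(C-D)^2\|H_1\|^2-O(\eta)$ for $C=e_{1/\rho_2}(c)$ and $D=e_{\rho_2}(d)$, which again suffices. Finally, if $d_a=d_b$, then $D=d$, and the last assertion follows. □

### 3.2 Sharpness of the factor

**Example 1:** Let $\rho=k_1/k_2>1$. In Theorem 2.5, take

$$d=1,\qquad c_1=\frac{2}{1+\rho},\qquad c_2=\frac{2\rho}{1+\rho},\qquad\theta=\frac1{1+\rho}.$$

Then $c_2-1=1-c_1$ and $\theta\rho=1-\theta$, so (9) holds. Furthermore,

$$\theta c_2^2+(1-\theta)c_1^2=\frac{4\rho}{(1+\rho)^2}=\frac1{K_*}.$$

**Theorem 3.5.** *Let $k>0$, $k_1\ne k_2$ and $\varepsilon>0$. There are data with $\alpha_1=\alpha_2=0$ such that*

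$$\min\{J_{\rm const},Tj_{\min}\}\ge(K_*-\varepsilon)J_{\rm opt}$$

*for all sufficiently large $\gamma$ and $T$. For no pair $k_1,k_2$ can $K_*$ be replaced by a smaller number in the general bounds for $J_{\rm const}$ in Theorems 3.3 and 3.4.*

*Proof.* For $k_1>k_2$, apply Theorem 2.5 to Example 1. For $k_1<k_2$, interchange the two substances. Since $(u-kv)^2=k^2(v-u/k)^2$, this only replaces $k$ by $1/k$ and rescales $\lambda_1,\lambda_2$.

In these examples, one feed is a prescribed positive constant, so $J_{\rm opt}$ is bounded below by a positive multiple of $T$. The remainders in Theorems 3.3 and 3.4 are therefore negligible for large $T$ and $\gamma$. The choice $k=k_2/k_1$ satisfies (A2). For $k_1=k_2$, we have $K_*=1$, and any data with $c_a>0$ and (A2) exclude a smaller factor. □

**Remark 3.6.** All constants are uniform for initial values in $[0,B]$, so our estimates can be applied on consecutive time intervals. This has two consequences.

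(a) Suppose that the control bounds are constant on each of $N$ intervals, as in [3, Section 2.3]. Then the bounds for $J_{\rm const}$ in Theorems 3.3 and 3.4 hold for the best controls that are constant on each interval. The remainders become $MN$ and $M(N+T\gamma^{-1/3})$.

(b) For constant bounds, (7) shows that controls with at most $N$ constant pieces cost at least $Tj_{\min}-MN$. In Example 1, controls with $o(T)$ pieces therefore lose asymptotically at least the factor $K_*-\varepsilon$. For small $\varepsilon$, the quotient $J_{\rm opt}/T$ stays away from the steady optimal value $j_{\min}$ as $T\to\infty$.

### 3.3 Local minima satisfying the sufficient optimality conditions

Let $\alpha_1=\alpha_2=0$, $d_a=d_b=1$, $c_a=0$ and $c_b=2$. Write $\lambda=\lambda_1$ and $f(c)=J(c,1)$. By the implicit function theorem, $f$ is twice continuously differentiable in an $L^\infty$-neighbourhood of every admissible control, cf. [3, Section 2.2]. The adjoint states solve

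$$-p_t-k_1p_{xx}+\gamma v(p+q)=u-kv,\qquad-q_t-k_2q_{xx}+\gamma u(p+q)=-k(u-kv)\tag{20}$$

with the homogeneous boundary conditions of $(E)$ and $p(T)=q(T)=0$. The gradient of $f$ is $p(0,\cdot)+\lambda c$, and

$$f''(c)h^2=\|\hat u-k\hat v\|^2_{L^2(Q)}+\lambda\|h\|^2_{L^2(0,T)}-2\gamma\iint_Q(p+q)\hat u\hat v\,dx\,dt.\tag{21}$$

Here

$$\hat u_t-k_1\hat u_{xx}=\hat v_t-k_2\hat v_{xx}=-\gamma(v\hat u+u\hat v),$$

with Robin datum $h$ for $\hat u$ and all other data zero. Formula (10) of [3] shows the last term of (21) with the opposite sign. Only its modulus is used below.

**Theorem 3.7.** *Let $k>0$, $k_1>k_2$ and $\varepsilon>0$. The remaining data can be chosen such that $(P)$ has an admissible control $\bar c$ with the following properties:*

*(a) $\bar c=P_{[0,2]}(-p(0,\cdot)/\lambda)$, where $P_{[0,2]}$ is the projection onto $[0,2]$;*

*(b) $f''(\bar c)h^2\ge\frac\lambda2\|h\|^2_{L^2(0,T)}$ for all $h\in L^\infty(0,T)$;*

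*(c) $\bar c$ is a strict local minimum in the sense of $L^\infty(0,T)$, and $f(\bar c)\ge(K_*-\varepsilon)J_{\rm opt}$.*

Thus the hypotheses of [3, Theorem 2.13] can hold, even with coercivity in all directions $h$, at a control whose cost is an arbitrarily large multiple of the optimal value.

*Proof.* Take $l$ and $\lambda\le\varepsilon'l$ from Theorem 2.5 and Example 1, with a small $\varepsilon'>0$ in place of $\varepsilon$. Fix $T\ge T_0$. In this proof, $M$ may also depend on $T$ and $\lambda$, but not on $\gamma$.

(i) *A linear-quadratic problem.* Let $A=-k_2\,d^2/dx^2$ in $L^2(\Omega)$, with the conditions $\varphi(0)=k_2\varphi'(0)$ and $\varphi'(l)=0$. It is self-adjoint and positive definite, and $(1,A\varphi)=\varphi(0)$ for $\varphi\in D(A)$. Consider

$$f_\infty(c)=\frac{k^2}{2}\|y\|^2_{L^2(Q)}+\frac\lambda2\|c\|^2_{L^2(0,T)},$$

where $y(\cdot,0)=v_0$ and

$$\frac d{dt}(y,\varphi)+(y,A\varphi)=(1-c)\varphi(0)\qquad\text{for all }\varphi\in D(A).\tag{22}$$

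This is the heat equation with Robin datum $1-c$. An eigenfunction expansion shows that (22) determines $y$ uniquely. The functional $f_\infty$ is strictly convex. Its gradient is $\lambda c-r(0,\cdot)$, where $-r_t+Ar=k^2y$ and $r(T)=0$.

We choose $v_0$ such that the minimizer is explicit. Let $\Lambda$ be the positive definite self-adjoint operator with domain $D(A)$ and

$$(\Lambda\varphi,\Lambda\psi)=(A\varphi,A\psi)+\frac{k^2}{\lambda}\varphi(0)\psi(0).$$

Define $g_0\in L^2(\Omega)$ by $(g_0,\Lambda\varphi)=\varphi(0)$ for $\varphi\in D(A)$, and put $C_*=k^2\|g_0\|^2/\lambda$. The function $\varphi_*=\Lambda^{-1}g_0$ satisfies $\varphi_*(0)=\|g_0\|^2$ and $(A\varphi_*,A\psi)=(1-C_*)\psi(0)$. Hence $A\varphi_*=1-C_*$ and $\|g_0\|^2=l(1-C_*)$. This gives

$$C_*=\frac{k^2l}{k^2l+\lambda}<1.$$

For $-\infty<t\le T$, define

$$r_*(t)=k^2\Lambda^{-1}\big(I-e^{-(T-t)\Lambda}\big)g_0,\qquad y_*=k^{-2}(Ar_*-r_*'),\qquad c_*(t)=\frac{r_*(0,t)}{\lambda}.$$

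Then

$$c_*(t)=C_*-\frac{k^2}{\lambda}\big(g_0,e^{-(T-t)\Lambda}g_0\big)\in[0,C_*].\tag{23}$$

The function $y_*$ is bounded and continuous with values in $L^2(\Omega)$. For $\varphi\in D(A)$,

$$k^2\Big(\frac d{dt}(y_*,\varphi)+(y_*,A\varphi)\Big)=-(r_*'',\varphi)+(Ar_*,A\varphi)=k^2(1-c_*)\varphi(0).$$

So $y_*$ solves (22) on $(-\infty,T)$ with $c=c_*$. The solution of (22) that starts from the constant $1$ at time $t_0$ has values in $[1-C_*,1]$ by the maximum principle. It converges to $y_*$ as $t_0\to-\infty$. Hence $1-C_*\le y_*\le1$.

We now set

$$u_0=0,\qquad v_0=y_*(\cdot,0),\qquad\delta=\frac{1-C_*}{2},\qquad\mathcal K=\{c\in L^\infty(0,T):0\le c\le1-\delta\}.$$

The gradient of $f_\infty$ vanishes at $c_*\in\mathcal K$, so $c_*$ is its unique minimizer.

(ii) *The states.* Let $(U,V)$ be the steady state for $(1-\delta,1)$. Then $V(0)-U(0)=\delta$, and (6) gives $U(0)\to0$ as $\gamma\to\infty$. Since $k_1U-k_2V$ is constant, $\delta/2\le V\le2\delta\le v_0$ for large $\gamma$. The comparison principle gives $u\le U$ and $v\ge V$ for all $c\in\mathcal K$. Using $\gamma\int_\Omega UV\,dx\le1$, we obtain, uniformly on $\mathcal K$,

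$$v\ge\frac\delta2,\qquad\gamma\int_\Omega u(x,t)\,dx\le\frac2\delta,\qquad\|u\|_{L^\infty(Q)}\to0\quad\text{as }\gamma\to\infty.\tag{24}$$

(iii) *The adjoint states.* Written for $(p,-q)$, the system (20) is cooperative, and its coupling terms vanish when the two components are equal. Comparison with $\pm M(T-t)$ yields $|p|,|q|\le M$. By (24), $-q_t-k_2q_{xx}$ is then bounded in $L^\infty(0,T;L^1(\Omega))$. In one space dimension, this bounds $q$ in a Hölder space on $\overline Q$. The functions $q$ therefore form a relatively compact subset of $C(\overline Q)$.

Given $\eta>0$, choose finitely many smooth functions $\tilde q$ with $\tilde q(\cdot,T)=0$ such that each $q$ is within distance $\eta$ of one of them. Then $\xi=p+\tilde q$ vanishes at $t=T$, its boundary data are bounded by some $M_\eta$, and

$$|-\xi_t-k_1\xi_{xx}+\gamma v\xi|\le\gamma v\eta+M_\eta.$$

Put $\omega=(\gamma\delta/(2k_1))^{1/2}$. For a suitable $M_\eta'$ and all large $\gamma$, the function

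$$\eta+M_\eta'\Big(\gamma^{-1}+\gamma^{-1/2}\big(e^{-\omega x}+e^{-\omega(l-x)}\big)\Big)$$

is a supersolution for $\xi$ and for $-\xi$. Thus $|p+q|\le2\eta+3M_\eta'\gamma^{-1/2}$. As $\eta$ is arbitrary,

$$\sup_{c\in\mathcal K}\|p+q\|_{L^\infty(Q)}\to0\quad\text{as }\gamma\to\infty.\tag{25}$$

(iv) *The second derivative.* Put $\mu(t)=\gamma\|\hat u(t)\|_{L^1(\Omega)}$ and $\nu(t)=\|\hat v(t)\|_{L^\infty(\Omega)}$. Testing the equation for $\hat u$ with approximations of $\operatorname{sign}\hat u$ and using (24), we get

$$\gamma^{-1}\mu'+\frac\delta2\,\mu\le|h|+\frac2\delta\,\nu,\qquad\mu(0)=0.$$

Since $\gamma u\ge0$, the function $|\hat v|$ is dominated by the solution of the heat equation with source $\gamma v|\hat u|$. The bound for the heat kernel gives

$$\nu(t)\le M\int_0^t(t-s)^{-1/2}\mu(s)\,ds.$$

In the norm $\|\mu\|_\sigma=\|e^{-\sigma t}\mu\|_{L^2(0,T)}$, Young's inequality for convolutions yields

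$$\|\mu\|_\sigma\le M(\|h\|_\sigma+\|\nu\|_\sigma),\qquad\|\nu\|_\sigma\le M\sigma^{-1/2}\|\mu\|_\sigma,$$

with $M$ independent of $\sigma>0$. Fixing a large $\sigma$, we conclude that

$$\gamma\iint_Q|\hat u\hat v|\,dx\,dt\le\int_0^T\mu\nu\,dt\le M\|h\|^2_{L^2(0,T)}.$$

By (21) and (25), the inequality in (b) holds at every $c\in\mathcal K$ if $\gamma$ is large.

(v) *The local minimum.* For large $\gamma$, $f$ is strongly convex on $\mathcal K$. By Lemma 2.1, it is also continuous there in the norm of $L^2(0,T)$. It therefore has a unique minimizer $c_\gamma$ in $\mathcal K$, and

$$c_\gamma=P_{[0,1-\delta]}\big(-p(0,\cdot)/\lambda\big).$$

Every sequence $\gamma\to\infty$ has a subsequence along which the associated $q$ converge uniformly to some $r$, and $v$ converges weakly in $L^2(Q)$ to some $y$. By (25), $c_\gamma$ converges uniformly to $c=P_{[0,1-\delta]}(r(0,\cdot)/\lambda)$.

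Take $\varphi\in D(A)$ in (2) and integrate by parts. By (24), the terms containing $u$ disappear in the limit, so $y$ solves (22) with initial value $v_0$. By (24) and (25), $\gamma u(p+q)\to0$ in $L^\infty(0,T;L^1(\Omega))$. Hence $-r_t+Ar=k^2y$ and $r(T)=0$. Thus $c$ minimizes $f_\infty$ on $\mathcal K$, which means $c=c_*$.

We have shown that $c_\gamma\to c_*$ uniformly. By (23), $c_\gamma\le1-3\delta/2$ for large $\gamma$. The upper bound of $\mathcal K$ is then inactive, so $\bar c=c_\gamma$ satisfies (a). It is a strict local minimum, because every admissible $c$ with $\|c-\bar c\|_{L^\infty(0,T)}\le\delta/2$ belongs to $\mathcal K$.

Finally, (23) shows that $\langle c_*^2\rangle\to C_*^2$ as $T\to\infty$, and $C_*\ge k^2/(k^2+\varepsilon')$. If first $T$ and then $\gamma$ are chosen large, we obtain

$$f(\bar c)\ge\frac{\lambda T}{2}\Big(\frac{k^4}{(k^2+\varepsilon')^2}-\varepsilon'\Big),\qquad J_{\rm opt}\le\frac{\lambda T}{2}\Big(\frac1{K_*}+\varepsilon'\Big).$$

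For small $\varepsilon'$, this proves (c). □

## 4 The case of nonlinear boundary conditions

We now admit a nonlinear function $b$, as in [3, Section 3], but remain in one space dimension.

### 4.1 A lower bound for the optimal value

**Theorem 4.1.** *Assume (A1) and (A2). Suppose that all difference quotients of $b$ on $[0,B]$ lie in $[b_-,b_+]$, where $b_->0$. Put*

$$\sigma_-=\min\Big\{\frac{b_-}{k_1},\frac1{k_2}\Big\},\qquad\sigma_+=\max\Big\{\frac{b_+}{k_1},\frac1{k_2}\Big\}.$$

*Then $J_{\rm const}\le K(\sigma_+/\sigma_-)\,J_{\rm opt}+M$ for all $T,\gamma,\lambda_1,\lambda_2>0$.*

*Proof.* The proof of Theorem 3.3 uses the form of $b$ only in (7) and in the inequalities $\sigma_-Y_\pm\le a_\pm\le\sigma_+Y_\pm$ of (15). The estimate (7) holds because $b_->0$. The inequalities hold with the present $\sigma_\pm$, since

$$b_-(s-s')^+\le(b(s)-b(s'))^+\le b_+(s-s')^+\qquad\text{for }s,s'\in[0,B].\qquad\square$$

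### 4.2 An example of Stefan–Boltzmann type

The condition $b_->0$ excludes the Stefan–Boltzmann law, which is the application suggested in [3, Section 3.1]. For this law, the gain over constant controls can be arbitrarily large.

**Example 2:** Let $b(u)=u^4$, and let $k,k_1,k_2,d>0$ be arbitrary. In Theorem 2.5, take

$$c_1=0,\qquad c_2=2d,\qquad\frac1\theta=1+\frac{k_1}{k_2}\,d^{-3/4}.$$

Then (9) holds, and $\theta c_2^2+(1-\theta)c_1^2=4\theta d^2$.

**Theorem 4.2.** *Let $b(u)=u^4$ and $k,k_1,k_2,d,\varepsilon>0$. There are data with $\alpha_1=\alpha_2=0$ and $d_a=d_b=d$ such that*

$$J_{\rm const}\ge\Big(\frac14+\frac{k_1}{4k_2}\,d^{-3/4}-\varepsilon\Big)J_{\rm opt}$$

*for all sufficiently large $\gamma$ and $T$. In particular, there is no estimate $J_{\rm const}\le K'J_{\rm opt}+o(T)$ with $K'$ depending only on $k,k_1,k_2$. This remains true under (A2) and for $k_1=k_2$.*

*Proof.* The inequality is Theorem 2.5 applied to Example 2. Since $J_{\rm opt}\ge d^2T/2$, a remainder $o(T)$ is negligible as $T\to\infty$. The factor tends to infinity as $d\downarrow0$, and the choice $k=k_2/k_1$ satisfies (A2). □
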